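# A One-Pass Proof of the Discrepancy Bound for Learning with Drifting Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the generalization bound of Mohri and Muñoz Medina for drifting distributions, with the same assumptions and constants. The usual proof has two stages: McDiarmid's inequality concentrates the largest deviation around its mean, and a ghost sample is then used to bound that mean. We run Hoeffding's argument once, on a potential that starts below the desired bound and ends at the deviation. Convexity alone shows that this potential decreases on average. The same proof allows the learner to discard examples adaptively, and its only lemma also gives the on-line to batch guarantees for drifting distributions, with smaller confidence terms.

## 1 Introduction

Classical generalization bounds compare the training and test errors of a hypothesis under a single distribution. When data are collected over a long period, each example may have its own distribution, and the test point yet another. A useful guarantee must then account both for the richness of the hypothesis set and for the movement of the environment.

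Helmbold and Long [7] studied learning with a moving target, and Bartlett [2] allowed the joint distribution to move by at most $\Delta$ per step in $L_1$ distance. For VC-dimension $d$, the optimal excess error in that model is of order $(d\Delta)^{1/3}$ [4, 11]. Mohri and Muñoz Medina [15] replaced the VC-dimension by the Rademacher complexity, and the $L_1$ distance by a version of the discrepancy of [12]. Their main generalization bound [15, Theorem 1] underlies their PAC and tracking guarantees. Later work has addressed unknown amounts of drift [13] and other measures of drift [5].

The proof in [15] follows the scheme developed for i.i.d. samples [3, 9], namely McDiarmid's inequality [14] followed by symmetrization with a ghost sample. This is the simplest earlier proof we know of, and it is still the one taught [1, Theorem 9.5].

This paper shows that one stage suffices (Section 3). We never estimate the mean of the largest deviation, and we use no second sample and no exchange of points. We also treat the other theorem of [15], the on-line to batch conversion (Section 4). No external result is used beyond the inequalities of Jensen and Markov and elementary calculus.

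Our potential is borrowed from on-line learning. Completing the observed past with a randomly signed future is the *random playout* technique; see Cesa-Bianchi and Shamir [6]. The closest earlier construction is the conditional sequential Rademacher complexity of Rakhlin, Shamir and Sridharan [17], who use it to bound regret and analyze it by sequential symmetrization. Maurer and Pontil [16] also introduce random multipliers one coordinate at a time, but keep the ghost sample and the separate concentration step. Our one-step inequality is a form of the classical symmetrization inequality for a single random vector, and averaging out a random half of the variables is a familiar device in decoupling [18]. Our contribution is to arrange these ideas so that one convexity step does the work of both the martingale property and the whole symmetrization stage.

## 2 Preliminaries

This section sets the notation and proves the scalar inequality on which the paper rests.

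Let $H$ be a set of functions from $\mathcal X$ to $\mathcal Y$, and let $L\colon\mathcal Y\times\mathcal Y\to[0,M]$ be a loss function. The examples $z_t=(x_t,y_t)\sim D_t$, $1\le t\le T$, are independent, and the test distribution is $D_{T+1}$. As is implicit in [15], all functions and suprema that we integrate are taken to be measurable. For the suprema this is automatic when $H$ is countable. Throughout, $\delta\in(0,1)$.

We regard losses as functions on $H$, with the norm $\|a\|=\sup_{h\in H}|a(h)|$. Write
$$
\ell_z(h)=L(h(x),y)\quad\text{for } z=(x,y),\qquad \mathcal L_t(h)=\mathbb E_{z\sim D_t}[\ell_z(h)].
$$
Note that $\|\ell_z-\ell_{z'}\|\le M$ for all $z,z'$.

**Definition 1 ([15]).** The *Rademacher complexity* of the loss class $H_L=\{z\mapsto\ell_z(h):h\in H\}$ and the *$\mathcal Y$-discrepancy* are
$$
\mathfrak R_T(H_L)=\frac1T\,\mathbb E\Big[\sup_{h\in H}\sum_{t=1}^T\sigma_t\ell_{z_t}(h)\Big],
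\qquad
\operatorname{disc}_{\mathcal Y}(D_s,D_t)=\|\mathcal L_t-\mathcal L_s\|,
$$
where the $\sigma_t$ are uniform signs, independent of each other and of the sample.

When $H$ has one element and there is no drift, the bound to be proved is Hoeffding's inequality, so some form of that inequality is unavoidable. We use the following standard form [8, 14], whose proof is the same as for independent sums.

**Lemma 1.** *Let $W_0$ be a constant, let $W_t$ be a bounded function of $z_1,\dots,z_t$ for $1\le t\le T$, and let $c_t\ge0$ be constants with $v=\sum_t c_t^2>0$. Suppose that, for every $t$ and all fixed $z_1,\dots,z_{t-1}$:*

*(i) $\mathbb E_{z_t}[W_t]\le W_{t-1}$;*

*(ii) as $z_t$ varies, $W_t$ stays in an interval of length $c_t$.*

*Then $W_T\le W_0+\sqrt{\frac v2\log\frac1\delta}$ with probability at least $1-\delta$.*

*Proof.* Fix $z_1,\dots,z_{t-1}$ and let $\psi(\lambda)=\log\mathbb E_{z_t}[e^{\lambda W_t}]$. Then $\psi(0)=0$ and $\psi'(0)\le W_{t-1}$. Also, $\psi''(\lambda)$ is the variance of $W_t$ when $D_t$ is reweighted by $e^{\lambda W_t-\psi(\lambda)}$. It is at most $c_t^2/4$, because $W_t$ is within $c_t/2$ of a constant. Taylor's formula therefore gives
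$$
\mathbb E_{z_t}[e^{\lambda W_t}]\le e^{\lambda W_{t-1}+\lambda^2c_t^2/8}\qquad(\lambda>0).
$$
Integrating out $z_T,\dots,z_1$ in turn and applying Markov's inequality yields $\Pr[W_T-W_0>\epsilon]\le e^{\lambda^2v/8-\lambda\epsilon}$. Take $\epsilon=\sqrt{\frac v2\log\frac1\delta}$ and $\lambda=4\epsilon/v$. ∎

## 3 Drifting PAC scenario

In this section, we prove the main bound, compare the proof with the usual one, and give an extension.

**Theorem 1 ([15, Theorem 1]).** *For any distributions $D_1,\dots,D_{T+1}$, with probability at least $1-\delta$, every $h\in H$ satisfies*
$$
\mathcal L_{T+1}(h)\le\frac1T\sum_{t=1}^T L(h(x_t),y_t)+2\mathfrak R_T(H_L)+\frac1T\sum_{t=1}^T\operatorname{disc}_{\mathcal Y}(D_t,D_{T+1})+M\sqrt{\frac{\log\frac1\delta}{2T}}.
$$

*Proof.* For $0\le t\le T$ and a fixed bounded function $a\colon H\to\mathbb R$, let
$$
F_t(a)=\mathbb E\Big[\sup_{h\in H}\Big(a(h)+2\sum_{s=t+1}^T\sigma_s\ell_{z_s}(h)\Big)\Big].
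$$
Like the supremum itself, $F_t$ is $1$-Lipschitz and convex, and it obeys Jensen's inequality because $\sup\mathbb E\le\mathbb E\sup$. Write out the two values of $\sigma_t$, apply Jensen's inequality to the first term only, and then use convexity:
$$
\begin{aligned}
F_{t-1}(a)&=\tfrac12\,\mathbb E_{z_t}F_t(a+2\ell_{z_t})+\tfrac12\,\mathbb E_{z_t}F_t(a-2\ell_{z_t})\\
&\ge\mathbb E_{z_t}\big[\tfrac12F_t(a+2\mathcal L_t)+\tfrac12F_t(a-2\ell_{z_t})\big]
\;\ge\;\mathbb E_{z_t}F_t(a+\mathcal L_t-\ell_{z_t}).
\end{aligned}
\tag{1}
$$
Set $a_0=\sum_{t=1}^T(\mathcal L_{T+1}-\mathcal L_t)$, $a_t=a_{t-1}+\mathcal L_t-\ell_{z_t}$ and $W_t=F_t(a_t)$. Condition (i) of Lemma 1 is (1) with $a=a_{t-1}$. Condition (ii) holds with $c_t=M$, since $F_t$ is $1$-Lipschitz. At the two ends,
$$
W_T=\sup_{h\in H}\Big(T\mathcal L_{T+1}(h)-\sum_{t=1}^T\ell_{z_t}(h)\Big),
\qquad
W_0\le F_0(0)+\|a_0\|\le2T\,\mathfrak R_T(H_L)+\sum_{t=1}^T\operatorname{disc}_{\mathcal Y}(D_t,D_{T+1}).
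$$
Apply Lemma 1 with $v=TM^2$ and divide by $T$. ∎

Written out in full, the usual proof also contains Lemma 1 and a check of its two conditions, since McDiarmid's inequality comes from applying the lemma to the Doob martingale of the largest deviation. That martingale starts at an unknown mean, so a second argument must follow. It separates the drift from the mean, introduces a ghost sample, moves its expectation outside the supremum, shows that exchanging points between the samples preserves their joint law, and splits the resulting supremum in two. In [15], the symmetrization steps are left to the reader.

Here the check of the two conditions is the entire proof. Lemma 1 needs only an inequality in (i), and this freedom lets the process start at the Rademacher complexity itself. The drift is just the initial position $a_0$.

The proof never asks how the final deviation reacts to a change in an early example. It therefore also covers a learner who decides, from the past, how much weight the next example will receive. One example is a learner who stops collecting data when a change is detected. Comparisons for such predictable multipliers are classical (see [10]); here they take one more use of convexity.

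**Proposition 1.** *Let each $\theta_t\in[0,1]$ be a function of $z_1,\dots,z_{t-1}$. With probability at least $1-\delta$, every $h\in H$ satisfies*
$$
\frac1T\sum_{t=1}^T\theta_t\big(\mathcal L_{T+1}(h)-\ell_{z_t}(h)\big)\le2\mathfrak R_T(H_L)+\frac1T\sum_{t=1}^T\theta_t\operatorname{disc}_{\mathcal Y}(D_t,D_{T+1})+M\sqrt{\frac{\log\frac1\delta}{2T}}.
$$

*Proof.* The function $\varphi(\theta)=\mathbb E_{z_t}F_t(a+\theta(\mathcal L_t-\ell_{z_t}))$ is convex, and $\varphi(0)\le\varphi(1)$ by Jensen's inequality. By (1), it follows that $\varphi(\theta)\le\varphi(1)\le F_{t-1}(a)$ on $[0,1]$. Thus Lemma 1 applies with $c_t=M$ to $W_t=F_t(a_t)$, where now $a_t=\sum_{s\le t}\theta_s(\mathcal L_s-\ell_{z_s})$. Here $W_0=2T\,\mathfrak R_T(H_L)$ and $W_T=\sup_h a_T(h)$. Finally, use $\mathcal L_{T+1}(h)\le\mathcal L_t(h)+\operatorname{disc}_{\mathcal Y}(D_t,D_{T+1})$ in each term. ∎

A direct application of McDiarmid's inequality does not give this bound. Changing $z_1$ can switch off all later weights, and so move the left-hand side by an amount of order $M$ rather than $M/T$.

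## 4 On-line to batch conversion

In this section, we derive the second theorem of [15] from Lemma 1. The argument follows theirs, except that the algorithm and its competitor are handled by a single process, which removes a union bound.

An on-line algorithm chooses $h_t\in H$ as a function of $z_1,\dots,z_{t-1}$. Its regret is
$$
R_T=\sum_{t=1}^T\ell_{z_t}(h_t)-\inf_{h\in H}\sum_{t=1}^T\ell_{z_t}(h).
$$
Fix a probability vector $\mathbf w\in\mathbb R^T$ in advance. Let $\mathbf u$ be the uniform probability vector, and put $\bar\Delta=\sum_t w_t\operatorname{disc}_{\mathcal Y}(D_t,D_{T+1})$.

**Theorem 2 (cf. [15, Theorem 2]).** *Suppose that $\mathcal Y$ is convex and that $L$ is convex in its first argument. For $\bar h=\sum_t w_th_t$, each of the following bounds holds with probability at least $1-\delta$:*
$$
\mathcal L_{T+1}(\bar h)\le\sum_{t=1}^T w_t\ell_{z_t}(h_t)+\bar\Delta+M\|\mathbf w\|_2\sqrt{\tfrac12\log\tfrac1\delta},
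\tag{2}
$$
$$
\mathcal L_{T+1}(\bar h)\le\inf_{h\in H}\mathcal L_{T+1}(h)+\frac{R_T}{T}+2\bar\Delta+M\|\mathbf w-\mathbf u\|_1+M\|\mathbf w\|_2\sqrt{2\log\tfrac1\delta}.
\tag{3}
$$

*Proof.* By convexity and Definition 1, $\mathcal L_{T+1}(\bar h)\le\sum_t w_t\mathcal L_t(h_t)+\bar\Delta$. Let $d_t=w_t(\mathcal L_t-\ell_{z_t})$, which has mean zero at any hypothesis determined by $z_1,\dots,z_{t-1}$. Lemma 1 with $W_t=\sum_{s\le t}d_s(h_s)$ and $c_t=Mw_t$ gives (2).

Next, fix $g\in H$ and take $W_t=\sum_{s\le t}(d_s(h_s)-d_s(g))$ and $c_t=2Mw_t$. With probability at least $1-\delta$,
$$
\sum_t w_t\mathcal L_t(h_t)\le\sum_t w_t\mathcal L_t(g)+\sum_t w_t\big(\ell_{z_t}(h_t)-\ell_{z_t}(g)\big)+M\|\mathbf w\|_2\sqrt{2\log\tfrac1\delta}.
$$
The first sum on the right is at most $\mathcal L_{T+1}(g)+\bar\Delta$. Replacing $\mathbf w$ by $\mathbf u$ shows that the second is at most $R_T/T+M\|\mathbf w-\mathbf u\|_1$. This proves (3) with $\mathcal L_{T+1}(g)$ in place of the infimum. Along a sequence of hypotheses $g$ whose losses decrease to the infimum, the events on which these bounds hold decrease to the event (3). That event therefore also has probability at least $1-\delta$. ∎

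The confidence terms in (2) and (3) are at most half of those in [15]. The arXiv statement of the second bound displays $\bar\Delta$, whereas its proof ends with $2\bar\Delta$, as ours does.

The factor $2$ is necessary. Take the absolute loss on $\mathcal Y=[0,1]$, and let $H$ consist of the constants $0$ and $1$. Let the label be $1/2$ up to time $T$ and $0$ at time $T+1$. If $h_t=1$ for all $t$ and $\mathbf w=\mathbf u$, then $R_T=0$ and $\bar\Delta=1/2$. The excess loss of $\bar h$ is $1=2\bar\Delta$, while the confidence term tends to zero as $T\to\infty$.

## 5 Conclusion

The discrepancy bound for drifting distributions follows from Hoeffding's argument and the convexity step (1), with no loss in the constants. When all the distributions coincide, the same lines prove the standard Rademacher bound for i.i.d. samples. The argument also remains valid for adaptively weighted samples, where the differences required by McDiarmid's inequality are too large.

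## References

1. A. S. Bandeira, A. Singer, T. Strohmer. *Mathematics of Data Science.* arXiv:2607.11938, 2026.
2. P. L. Bartlett. Learning with a slowly changing distribution. *COLT*, 1992.
3. P. L. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
4. R. D. Barve, P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation* 138, 1997.
5. T. Brock, T. Nagler. Beyond discrepancy: oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026.
6. N. Cesa-Bianchi, O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.
7. D. P. Helmbold, P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning* 14, 1994.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
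9. V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory* 47, 2001.
10. S. Kwapień, W. A. Woyczyński. *Random Series and Stochastic Integrals: Single and Multiple.* Birkhäuser, 1992.
11. P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning* 37, 1999.
12. Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
13. A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.
14. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
15. M. Mohri, A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. arXiv:1205.4343, 2012.
16. A. Maurer, M. Pontil. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.
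17. A. Rakhlin, O. Shamir, K. Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.
18. R. Vershynin. A simple decoupling inequality in probability theory. Expository note.
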